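# The Multimode Covering Location Problem on Lines and Trees.

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Multimode Covering Location Problem* locates facilities of several types, each type with its own budget, on sites that can host only a limited number of types. We study it on a line and on a tree, with coverage radii that may depend on the demand center. In both settings the problem with one type is polynomial. Suppose that every site has capacity at least $b$ and that every budget is an upper limit of at most $K\ge2$ facilities. We prove that, unless $\mathcal P=\mathcal{NP}$, the best polynomial-time approximation factor is $1-\Theta(\min\{\sqrt K,b^{1/3}\}/b)$ on a line and $1-\Theta(\min\{\sqrt K,\sqrt b\}/b)$ on a tree.

With unrestricted budgets, the loss on a line is thus of order $b^{-2/3}$. For large $b$ this improves on the order $b^{-1/2}$ given by independent rounding, which turns out to be optimal on trees. The algorithms are deterministic. The same orders describe, unconditionally, the worst-case gap of the Lagrangian relaxation that separates the types.

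## 1 Introduction.

Covering location models place facilities so that much of the demand lies within a prescribed distance of one of them. The basic model with a limited number of facilities is the *Maximal Covering Location Problem* (*MCLP*) of Church and ReVelle [7]. In general it cannot be approximated beyond $1-1/e$ unless $\mathcal P=\mathcal{NP}$ (Feige [9]). On trees it is polynomial, as shown by Megiddo et al. [15], even with setup costs (Tamir [16]).

Colombo et al. [8] introduced the *Multimode Covering Location Problem* (*MM-CLP*), in which facilities of different types, called *modes*, compete for the sites. They gave two greedy algorithms, whose guarantees are proportional to the ratio of budgets to sites and to the ratio of site capacity to modes. They also observed that commercial solvers find the *MM-CLP* much harder than the *MCLP* and return poor upper bounds for it.

In this paper we ask how much of this difficulty is caused by the sharing of sites alone. We therefore take networks on which each mode is easy, namely lines and trees, and ask what must be lost when every site can host $b$ modes. One may think of antennas of several services sharing masts along a motorway or a branching valley.

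Known techniques give partial answers. Pipage and dependent rounding (Ageev and Sviridenko [1], Gandhi et al. [10]) yield the factor $1-1/e$ on all instances. On a line, with $b=1$ and no budgets, the problem is throughput maximization in broadcast scheduling, for which Gandhi et al. [10] obtained $3/4$ and Im and Sviridenko [13] obtained $0.7759$. The best guarantee we know for large $b$ comes from letting each mode sample its sites independently from a configuration relaxation. By the correlation gap of uniform matroids (Yan [17]), this gives on lines and trees

$$1-\frac{b^be^{-b}}{b!}\approx1-\frac1{\sqrt{2\pi b}} .$$

We determine the correct order of the loss, as a function of the smallest capacity $b$ and the largest budget $K\ge 2$. Budgets are read as upper limits, and radii may vary with the demand center.

| Network | Loss guaranteed in polynomial time | Loss that is $\mathcal{NP}$-hard to avoid |
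|---|---|---|
| Line | $\min\{(\sqrt K+2)/(2b),\ b^{-2/3}+b^{-1}\}$ | $\Omega(\min\{\sqrt K,b^{1/3}\}/b)$ |
| Tree | $(\sqrt{\min\{K,3b\}}+2)/(2b)$ | $\Omega(\min\{\sqrt K,\sqrt b\}/b)$ |

The exponent $2/3$ comes from a trade-off. On a line, the plan of a mode can be cut into pieces of $L$ facilities at a relative cost of order $1/L$. The pieces can then be coordinated so that their overloads cost only about $\sqrt L/b$. The hardness result shows that this trade-off cannot be avoided.

Cutting fractional schedules into blocks is due to Bansal et al. [3], and discrepancy methods were brought to broadcast scheduling in [2], in both cases for average response time. Our rounding uses the Gram–Schmidt walk of Bansal et al. [4], its analysis by Harshaw et al. [12], and the digit-by-digit rounding of Lovász et al. [14]. An error of order $\sqrt K$ per item also appears in Budish's approximate market equilibria [5]. Our reductions follow Charikar et al. [6] in composing an unsatisfiable system with a matrix of large discrepancy.

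Section 2 gives the model. Section 3 presents the algorithms and Section 4 the matching hardness results. Section 5 concludes.

## 2 Mathematical model.

We use the notation of [8]. The sets $I$, $J$ and $M$ contain the demand centers, the sites and the modes. Center $i$ has weight $w_{im}\ge0$ in mode $m$, and $a_{ijm}=1$ if site $j$ can serve it in that mode, $a_{ijm}=0$ otherwise. Site $j$ has *capacity* $b_j\ge1$ and mode $m$ has *budget* $K_m\le|J|$, both integers.

$$\max z=\sum_{i\in I}\sum_{m\in M}w_{im}y_{im}\tag{1a}$$
$$\sum_{j\in J}a_{ijm}x_{jm}\ge y_{im}\qquad i\in I,\ m\in M\tag{1b}$$
$$\sum_{j\in J}x_{jm}\le K_m\qquad m\in M\tag{1c}$$
$$\sum_{m\in M}x_{jm}\le b_j\qquad j\in J\tag{1d}$$
$$x_{jm},\,y_{im}\in\{0,1\}\qquad i\in I,\ j\in J,\ m\in M\tag{1e}$$

We assume that $b_j\ge b$ for all $j$ and $K_m\le K$ for all $m$. We denote by $z^*$ the optimum and by $z^{LP}$ the optimum of the continuous relaxation.

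**Remark 1** *Constraints (1c) are equalities in [8], where the form with inequalities is also considered. Our results concern the latter. The two forms are equivalent if $b(|J|-\max_mK_m)\ge\sum_mK_m$, since a mode below its budget then always finds a new site with spare capacity. The instances of Section 4 can be padded with useless sites to meet this condition.*

**Definition 1** *In a* tree instance, *sites and demand centers lie at nodes of a tree with edge lengths, and $a_{ijm}=1$ if and only if their distance is at most a given radius $r_{im}$. In a* line instance *the tree is a path.*

On a line, the sites that serve a center are consecutive, and every set of consecutive sites can be obtained in this way.

Let $f_m(S)$ be the weight covered in mode $m$ by $S\subseteq J$. The *configuration relaxation* has a variable $\varphi_{mS}\ge0$ for each mode $m$ and each set $S$ with $|S|\le K_m$:

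$$z^D=\max\Big\{\sum_{m,S}f_m(S)\varphi_{mS}\ :\ \sum_S\varphi_{mS}\le1\ \ (m\in M),\quad\sum_m\sum_{S\ni j}\varphi_{mS}\le b_j\ \ (j\in J)\Big\}.\tag2$$

This is the Lagrangian bound obtained by dualizing Constraints (1d), and $z^*\le z^D\le z^{LP}$.

On tree instances, (2) can be solved in polynomial time. Separation for its dual requires maximizing $f_m(S)-\sum_{j\in S}\pi_j$ over $|S|\le K_m$, for given prices $\pi\ge0$. The algorithm of Tamir [16] selects at most $p$ nodes of a tree so as to minimize their nonnegative setup costs plus the sum of arbitrary nondecreasing functions of the distances from each node to the nearest selected one. It applies here with step functions, and with prohibitive costs at nodes that are not sites. The ellipsoid method [11] then returns an optimal solution of (2) with polynomial support.

## 3 A Rounding Algorithm for the Multimode Covering Location Problem

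### 3.1 Balancing the sites

The first lemma is a deterministic form of the covariance bound for the Gram–Schmidt walk [4, 12]. All algorithmic inputs are rational.

**Lemma 1** *Let $v_1,\dots,v_n$ be vectors with $\|v_i\|^2\le\rho$, let $q(v)=v^{\mathsf T}Qv$ with $Q$ positive semidefinite, and let $\ell$ be a linear form. One can compute in polynomial time $\sigma\in\{-1,1\}^n$ such that*

$$\ell(\sigma)+q\Big(\sum_i\sigma_iv_i\Big)\le\rho\operatorname{tr}Q .$$

**Proof.** We move a point $z\in[-1,1]^n$, starting from $0$. An index $i$ is *alive* if $|z_i|<1$, and the largest alive index $k$ is the *pivot*. Let $V$ be the span of the alive vectors other than $v_k$. Let $U\supseteq V$ be the span of the vectors that were alive when $k$ became the pivot. For a subspace $E$ with orthogonal projector $P_E$, put $T(E)=\operatorname{tr}(QP_E)$. Consider

$$\Psi=\ell(z)+q\Big(\sum_iz_iv_i\Big)+\rho\big[(1-z_k^2)\,T(U)+z_k^2\,T(V)\big].$$

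Initially $\Psi\le\rho\operatorname{tr}Q$.

Choose $u$, supported on the alive indices and with $u_k=1$, so that $w=\sum_iu_iv_i$ is the component of $v_k$ orthogonal to $V$. Then $w\in U\cap V^\perp$ and $\|w\|^2\le\rho$, so $q(w)\le\rho\,(T(U)-T(V))$. With $k$, $U$ and $V$ held fixed, $\Psi$ is therefore concave along the line $z+tu$. We move to an end of the part of this line inside the cube at which $\Psi$ is no larger. At least one index dies.

If the pivot survives, $V$ can only shrink. If it dies, the bracket equals $T(V)$, and the new $U$ and $V$ lie in the old $V$. In neither case does the update increase $\Psi$. The bracket is nonnegative, so the sign vector reached after at most $n$ steps satisfies the claim.

Each $u$ solves a least-squares system in the input vectors. Each step thus adds polynomially many bits to a common denominator of $z$. ■

We next replace signs by choices among several *options*. The options are partitioned into *blocks*. For a vector $\varphi$ and a set $F$ of options, we write $\varphi(F)=\sum_{o\in F}\varphi_o$.

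**Lemma 2** *Let $\varphi\ge0$ sum to one on each block, with entries that are multiples of $2^{-H}$. Let $\mathcal C$ and $\mathcal D$ be lists of sets of options, with weights $\alpha_F\ge0$, such that each option lies in at most $L$ members of $\mathcal C$. For a linear form $\ell$, put*

$$G(Y)=\ell(Y-\varphi)+\sum_{F\in\mathcal C\cup\mathcal D}\alpha_F\big(Y(F)-\varphi(F)\big)^2 .$$

*In time polynomial in the input, $H$ and $L$, one can compute a binary $Y$ that picks one option per block and satisfies*

$$G(Y)\le L\sum_{F\in\mathcal C}\alpha_F+3\sum_{F\in\mathcal D}\alpha_F\,\varphi(F).$$

**Proof.** Put $A=L\sum_{\mathcal C}\alpha_F$, $R(z)=3\sum_{\mathcal D}\alpha_Fz(F)$ and

$$\Psi_\delta(z)=G(z)+(1-\delta)R(z)+(1-\delta^2)A .$$

Suppose that $z\ge0$ sums to one on each block and consists of multiples of $\delta$, a negative power of two. We find such a vector $z'$ for $2\delta$ with $\Psi_{2\delta}(z')\le\Psi_\delta(z)$. This suffices, because $\Psi_{2^{-H}}(\varphi)\le R(\varphi)+A$ and $\Psi_1=G$.

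Each block contains an even number of odd multiples of $\delta$. Group them into pairs $(o_i,o_i')$ within blocks, and let

$$z'=z+\delta\sum_i\sigma_i(e_{o_i}-e_{o'_i}),\qquad\sigma_i\in\{-1,1\},$$

where $e$ denotes a unit vector. Put $g_{iF}=[o_i\in F]-[o'_i\in F]$ and $g_F=(g_{iF})_i$. Then $\sum_{F\in\mathcal C}g_{iF}^2\le2L$. Also $\|g_F\|^2\le z(F)/\delta$, since every paired entry is at least $\delta$.

The difference $\Psi_{2\delta}(z')-\Psi_{2\delta}(z)$ equals a linear form in $\sigma$ plus $\delta^2\sum_F\alpha_F\langle g_F,\sigma\rangle^2$. Let $v_i$ consist of $(g_{iF})_{F\in\mathcal C}$ followed by $L$ copies of $e_i$, so that $\|v_i\|^2\le3L$. For $F\in\mathcal C$ let $\theta_F$ be the unit vector of coordinate $F$. For $F\in\mathcal D$ let $\theta_F=(0,g_F,\dots,g_F)/L$, of squared norm $\|g_F\|^2/L$. In both cases $\langle\theta_F,v_i\rangle=g_{iF}$.

Lemma 1 with $Q=\delta^2\sum_F\alpha_F\theta_F\theta_F^{\mathsf T}$ gives signs for which the difference is at most

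$$3L\operatorname{tr}Q\le3\delta^2A+\delta R(z)=\Psi_\delta(z)-\Psi_{2\delta}(z).\qquad■$$

### 3.2 The selection procedure

An overloaded site must close some facilities, and their values may differ widely. The following notion keeps track of these values.

**Definition 2** *A* menu of size $L$ *is a set of options partitioned into blocks. Option $o$ has a set $S_o$ of at most $L$ sites, a* credit *$c_{oj}\ge0$ for each $j\in S_o$, and a* share *$\varphi_o\ge0$. The shares sum to at most one in each block, and $\sum_{o:\,j\in S_o}\varphi_o\le b_j$ for each site $j$. The* value *of the menu is $\sum_o\varphi_o\sum_{j\in S_o}c_{oj}$.*

*A* selection *picks at most one option per block. At each site $j$ it retains at most $b_j$ of the picked options containing $j$, and earns their credits at $j$.*

**Lemma 3** *Given a menu of size $L$ and value $V$, one can compute in polynomial time a selection that earns at least*

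$$\Big(1-\frac{\sqrt{\min\{L,3b\}}+2}{2b}\Big)V .$$

**Proof.** We may assume $L\le|J|$. Round the shares down to multiples of $2^{-H}$, with $H$ polynomially bounded, so that the new value $V'$ is at least $(1-1/(8b))V$. Complete each block with an empty option.

For $t\ge0$, let $F_{jt}=\{o:j\in S_o,\ c_{oj}>t\}$ and $\mu_j(t)=\varphi(F_{jt})\le b_j$. Then $V'=\sum_j\int_0^\infty\mu_j(t)\,dt$. For a choice $Y$ of one option per block, put $D_j(t)=Y(F_{jt})-\mu_j(t)$. Retaining the $b_j$ largest credits at every site earns

$$\sum_j\int_0^\infty\min\{b_j,Y(F_{jt})\}\,dt=V'+\sum_j\int_0^\infty D_j(t)\,dt-\sum_j\int_0^\infty\big(Y(F_{jt})-b_j\big)^+dt .\tag3$$

Let $L_j=\min\{L,3b_j\}$, and choose a rational $\lambda_j$ between $\sqrt{L_j}$ and $\sqrt{L_j}+1/4$. Define

$$g_j=\frac{3b_j}{2\lambda_j+3},\qquad\tau_j=\min\{t\ge0:\mu_j(t)\le b_j-g_j\}.$$

We bound the last integrand of (3) in two ranges:

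$$\big(Y(F_{jt})-b_j\big)^+\le D_j(0)^+\le\frac{(D_j(0)+\lambda_j)^2}{4\lambda_j}\qquad(t<\tau_j),$$

$$\big(Y(F_{jt})-b_j\big)^+\le\big(D_j(t)-g_j\big)^+\le\frac{D_j(t)^2}{4g_j}\qquad(t\ge\tau_j).$$

Hence (3) is at least $V'-\sum_j\tau_j\lambda_j/4-G(Y)$, where $G(Y)$ is a linear form in $Y-\varphi$ plus

$$\sum_j\frac{\tau_j}{4\lambda_j}D_j(0)^2+\sum_j\frac1{4g_j}\int_{\tau_j}^\infty D_j(t)^2\,dt .$$

Each integral is a weighted sum over polynomially many sets $F_{jt}$, which we put in $\mathcal D$. The set $F_{j0}$ of the first sum goes in $\mathcal C$ if $L\le3b_j$, and in $\mathcal D$ otherwise. Either way, Lemma 2 charges it at most $L_j\le\lambda_j^2$ times its weight. The resulting $Y$ therefore falls short of $V'$ by at most

$$\sum_j\Big[\frac{\tau_j\lambda_j}2+\frac3{4g_j}\int_{\tau_j}^\infty\mu_j(t)\,dt\Big]\le\sum_j\frac{2\lambda_j+3}{4b_j}\int_0^\infty\mu_j(t)\,dt .$$

The inequality uses $\tau_j(b_j-g_j)\le\int_0^{\tau_j}\mu_j(t)\,dt$ and the definition of $g_j$. Finally,

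$$\frac{2\lambda_j+3}{4b_j}\le\frac{2\sqrt{\min\{L,3b\}}+7/2}{4b},$$

and adding the initial loss $1/(8b)$ gives the claim. ■

### 3.3 Lines and trees

#### Rounding algorithms

Algorithm *Tree* solves (2) and forms one block for each mode $m$. Its options are the sets $S$ in the support, with shares $\varphi_{mS}$. The weight of each center covered by $S$ is credited to one site of $S$ that covers it. The algorithm applies Lemma 3 and opens the retained facilities.

Algorithm *Line* (see Figure 1) forms several blocks per mode, starting from an optimal solution $x$ of the continuous relaxation of (1). For each mode $m$, it represents the sites, in their order on the line, by consecutive segments of lengths $x_{jm}$ in $[0,K_m)$. All intervals are closed on the left and open on the right. The segments of the sites that serve center $i$ form an interval, in which we choose a subinterval $A_{im}$ of length $\min\{1,\sum_ja_{ijm}x_{jm}\}$. Thus $\sum_{i,m}w_{im}|A_{im}|=z^{LP}$.

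If $K_m>L$, the algorithm cuts $[0,K_m)$ at the integers of one residue class modulo $L$. Each $A_{im}$ that is cut is replaced by its longer part. The residue class is chosen to maximize the remaining sum $\sum_iw_{im}|A_{im}|$.

Each resulting piece $P$ is a block. For $\theta\in[0,1)$, the points of $P\cap(\theta+\mathbb Z)$ define an option, made of the sites whose segments contain them. If $A_{im}\subseteq P$ contains one of these points, then $w_{im}$ is credited to the site of that point. The option changes only at $O(|I|+|J|)$ values of $\theta$. Its share is the length of its range of $\theta$.

> **Algorithm** *Line*$(I,J,M,a,b,K,w)$
> $L:=\lceil b^{2/3}\rceil$;
> $x:=$ an optimal solution of the continuous relaxation of (1);
> **for** $m\in M$ **do**
>   build the segments and the intervals $A_{im}$;
>   **if** $K_m>L$ **then** cut $[0,K_m)$ at the best residue class modulo $L$;
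>   add one block to the menu for each piece;
> **end for**
> compute a selection by Lemma 3;
> **return** the retained facilities;

Figure 1: Pseudocode of Algorithm *Line*.

#### Approximation results

**Theorem 1** *On tree instances, Algorithm* Tree *computes in polynomial time a solution of (1) of value at least*

$$\Big(1-\frac{\sqrt{\min\{K,3b\}}+2}{2b}\Big)z^D .$$

**Proof.** The menu has size $K$ and value $z^D$. A selection respects the budgets and the capacities, and covers at least the weight that it earns. Apply Lemma 3. ■

The tree is used only to solve (2). The same lower bound on $z^*/z^D$ therefore holds for arbitrary coverage matrices.

**Theorem 2** *On line instances, Algorithm* Line *computes in polynomial time a solution of (1) of value at least*

$$\big(1-b^{-2/3}-b^{-1}\big)z^{LP}.$$

**Proof.** The bound is negative for $b\le2$, so let $b\ge3$. An interval $A_{im}$ has at most one integer in its interior. It is thus cut by at most one of the $L$ residue classes, and then loses at most half of its length. By averaging, after the cuts

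$$\sum_{i,m}w_{im}|A_{im}|\ge\Big(1-\frac1{2L}\Big)z^{LP}.$$

For uniform $\theta$, an interval of length $\eta\le1$ meets $\theta+\mathbb Z$ with probability $\eta$, and never meets it twice. The sum above is therefore the value of the menu, and the shares of the options containing site $j$ add up to $\sum_mx_{jm}\le b_j$. A piece $P$ has integer length at most $L$, and its options have at most $|P|$ sites. Hence we have a menu of size $L$, and every selection respects the budgets.

If two pieces of a mode retain the same site, one facility serves for both. A center is credited at most once per mode, and only to a site that covers it. By Lemma 3, the relative loss is at most

$$\frac1{2L}+\frac{\sqrt L}{2b}+\frac1b .$$

This function of $L$ decreases for $L\le(2b)^{2/3}$, and $b^{2/3}\le\lceil b^{2/3}\rceil\le(2b)^{2/3}$ for $b\ge3$. Its value at $L=b^{2/3}$ is $b^{-2/3}+b^{-1}$. ■

**Remark 2** *The factor of Theorem 2 exceeds $1-b^be^{-b}/b!$ for all $b\ge600$. The factor of Theorem 1 exceeds it for much smaller capacities if the budgets are small, for instance for $K\le4$ and $b\ge26$.*

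## 4 Hardness of Approximation

Throughout this section $b$ is fixed and all sites have capacity exactly $b$. Each demand center has positive weight in a single mode, and we call it a *demand* of that mode. A *filler* at site $j$ is a mode with budget one and a single demand, covered only by $j$.

### 4.1 Building blocks

We reduce from formulas with $N$ clauses of the following form. Each clause has two or three literals on distinct variables, and each variable occurs exactly three times, with both signs. For an absolute constant $\gamma>0$, it is $\mathcal{NP}$-hard to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least $\gamma N$ clauses.

Indeed, Feige [9] proves such a gap for formulas with three distinct variables per clause and exactly five occurrences per variable. It suffices to replace each variable by five copies linked by a cycle of implications.

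We say that a construction has *gap* $\eta$ if it produces in polynomial time an instance and a number $Z>0$ such that $z^*\ge Z$ for satisfiable formulas and $z^*\le(1-\eta)Z$ for far formulas.

A *chain* of strength $W$ on sites $s_1<\dots<s_{2\ell}$ of a line is a mode with budget $\ell$ and the following demands:

- two of weight $W$, covered only by $s_1$ and only by $s_{2\ell}$, respectively;
- for each $t<2\ell$, one of weight $2W$, covered by the sites in $[s_t,s_{t+1}]$.

The sites $s_t$ are labelled *true* and *false* alternately. Each *votes* for its label if the mode occupies it, and for the opposite value otherwise. A *defect* is a pair $s_t,s_{t+1}$ with different votes, that is, both occupied or both unoccupied.

**Lemma 4** *A chain with $D$ defects covers weight at most $(4\ell-1-D)W$. If it occupies exactly the sites with a given label, it covers $(4\ell-1)W$.*

**Proof.** Let $X_t$ indicate that $s_t$ is occupied, and let $E$ count the other occupied sites. Each of those covers weight at most $2W$. Since $2\max\{X_t,X_{t+1}\}=X_t+X_{t+1}+[X_t\ne X_{t+1}]$, the covered weight is at most

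$$W\Big(2\sum_tX_t+2E+2\ell-1-D\Big)\le(4\ell-1-D)W .$$

The second claim is immediate. ■

We also need a matrix whose discrepancy remains large when the coefficients of its columns may change a few times from row to row. For $n\times h$ arrays $\xi$ and $d$, put

$$\|d\|_\xi=\sum_{i=1}^n\Big|\sum_{k=1}^h\xi_{ik}d_{ik}\Big| .$$

Let $u(d)$ be the number of nonzero entries in the first row of $d$. Let $\operatorname{ch}(d)$ be the number of pairs $(i,k)$ with $d_{ik}\ne d_{i+1,k}$.

**Lemma 5** *Let $h\ge1$, let $n$ be the power of two with $128h\le n<256h$, and let $c_0=3840^{-2}$. There is $\xi\in\{-1,1\}^{n\times h}$ such that every $d\in\{-3,\dots,3\}^{n\times h}$ satisfies*

$$\|d\|_\xi+\sqrt h\,\operatorname{ch}(d)\ge c_0\sqrt h\,u(d).$$

**Proof.** Choose $\xi$ uniformly at random. We establish two properties, each of which fails with probability less than $1/2$.

First, fix a nonzero $a\in\{-3,\dots,3\}^h$ and let $X_i=\sum_k\xi_{ik}a_k$. Since $\mathbb EX_i^4\le3\|a\|^4$, the Paley–Zygmund inequality gives $\Pr(|X_i|\ge\|a\|/2)\ge3/16$. By Hoeffding's inequality, at least $n/16$ rows have $|X_i|\ge\|a\|/2$, except with probability $e^{-n/32}\le e^{-4h}$. A union bound over at most $7^h$ vectors gives

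$$\|d\|_\xi\ge n\sqrt{u(d)}/32\qquad\text{for all }d\text{ with identical rows.}\tag4$$

Second, for $1\le l\le\log_2n$, split the rows into $2^l$ equal intervals, called the intervals of level $l$. For $1\le\kappa\le h$, consider the arrays $\Delta$ with entries in $\{-6,\dots,6\}$ that are constant on each pair (interval of level $l$, column) and nonzero on at most $\kappa$ such pairs. Their number is at most $(13e2^lh/\kappa)^\kappa\le e^{5hl}$.

For fixed $\Delta$ and $\sigma\in\{-1,1\}^n$, the random sum $\sum_{i,k}\sigma_i\Delta_{ik}\xi_{ik}$ has squared coefficients totalling at most $36\kappa n2^{-l}$. By Hoeffding's inequality, it exceeds $12n\sqrt{\kappa l2^{-l}}$ with probability at most $e^{-2nl}$. Since $\sum_{l\ge1}h2^ne^{5hl-2nl}<1/2$, we obtain

$$\|\Delta\|_\xi\le12n\sqrt{\kappa l2^{-l}}\qquad\text{for all such }l,\ \kappa,\ \Delta .\tag5$$

Fix $\xi$ satisfying (4) and (5). Given $d$, put $u=u(d)$ and $\kappa=\operatorname{ch}(d)$. If $\kappa\ge c_0u$ there is nothing to prove, so let $\kappa<c_0u\le h$.

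Obtain $d^{(l)}$ from $d$ by repeating the first row of each interval of level $l$ throughout that interval. Then $d^{(0)}$ has identical rows and $d^{(\log_2n)}=d$. The difference $d^{(l)}-d^{(l-1)}$ vanishes on the first half of each interval of level $l-1$. On the second half, a column can be nonzero only if $d$ changes in that column inside the interval. Thus the difference is zero or satisfies (5). Since $\sum_{l\ge1}\sqrt{l2^{-l}}<5$,

$$\|d\|_\xi\ge\frac{n\sqrt u}{32}-60n\sqrt\kappa\ge\frac{n\sqrt u}{64}\ge\sqrt h\,u .\qquad■$$

The matrix depends only on $h$, which will be at most $b$. It can therefore be found in constant time.

### 4.2 Instances on a line

The first construction covers small values of the parameters.

**Lemma 6** *For every $b\ge1$ there is a construction of line instances with budgets at most $2$ and gap $\gamma/(24b)$.*

**Proof.** For each clause, create consecutive sites, one per literal. Label each with the value that makes its literal false, and give it $b-1$ fillers of weight one. Add a mode of budget one, whose only demand has weight one and is covered by the sites of the clause.

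The three sites of a variable do not all have the same label. One additional site, placed outside the groups of the clauses, thus completes them to an alternating sequence of four. Put a chain of strength one on this sequence.

Let $Z$ be seven times the number of variables, plus $N$, plus the number of fillers. Then $Z\le8bN$. A satisfying assignment attains $Z$: each chain occupies the sites labelled with the value of its variable, and each clause mode uses the site of a true literal.

Conversely, take a solution of value $z$ and assign to each variable the first vote of its chain. In a violated clause, either some variable has a defect, or all sites are occupied by the chains of its variables. In the latter case, the demand of the clause or a filler at one of its sites is unserved. A defect costs at least one and affects at most three clauses. For a far formula, therefore, $\gamma N\le3(Z-z)$. ■

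For the two main constructions we turn the clauses into equations. Given a clause $e$ with $r_e\in\{2,3\}$ literals, add $r_e-1$ new Boolean variables and require that exactly $r_e$ of the resulting $2r_e-1$ literals be true. A satisfying assignment extends to a solution of all equations. For a far formula, every assignment violates at least $\gamma N$ equations. Each variable occurs at most three times, and there are at most $5N$ occurrences.

Take $n$ and $\xi$ from Lemma 5. For $s\in\{+,-\}$, let $h_i^s$ be the number of entries of sign $s$ in row $i$ of $\xi$. Both constructions have one mode $(v,k)$ for each variable $v$ and each $k\in\{1,\dots,h\}$, so they encode $h$ copies of the system.

**Lemma 7** *If $1\le h\le b^{2/3}/3$, there is a construction of line instances with budgets at most $800h$ and gap $\Omega(\sqrt h/b)$.*

**Proof.** Each equation $e$ receives a stretch of $n$ consecutive *cells*. Cell $i$ consists of four sites $p^+_{ei},q^+_{ei},p^-_{ei},q^-_{ei}$, in this order.

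Mode $(v,k)$ is a chain of strength $W=\lceil\sqrt h\rceil$. In cell $i$ of each equation $e$ containing $v$, it passes through $p^s_{ei}$ and $q^s_{ei}$, where $s$ is the sign of $\xi_{ik}$. The first of these is labelled with the value that makes the literal of $v$ in $e$ true, and the second with the opposite value. Where needed, add a private site between stretches to keep the labels alternating, and one at the end to make their number even. The budget is at most $3n+1\le800h$.

Define the *targets*

$$T(p^s_{ei})=r_eh_i^s,\qquad T(q^s_{ei})=(r_e-1)h_i^s .$$

They are at most $3h\le b$. Give each site $j$ of a cell $b-T(j)$ fillers of weight one. Let $Z$ be the number of fillers plus the sum of $(4\ell-1)W$ over the chains. Since $h^{3/2}\le b$,

$$Z\le4Nnb+20Nh(n+1)W=O(Nhb).$$

If the equations have a solution, let all $h$ copies follow it. The chains meet every target exactly, all fillers fit, and the value is $Z$.

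Now let the formula be far. Take a solution of value $z$, with $D$ defects in total and $\Phi$ unserved fillers. By Lemma 4, $Z-z\ge WD+\Phi$. Define $d^e_{ik}$ as the number of variables $v$ of $e$ whose mode $(v,k)$ occupies its $p$-site in cell $i$ of $e$, minus $r_e$.

Fix a cell and a sign $s$. Let $B^s$ be the sum of $d^e_{ik}$ over the $k$ for which $\xi_{ik}$ has sign $s$, and let $D^s$ count the defects on the pair $p^s_{ei},q^s_{ei}$. The chains exceed the target by at least $B^s$ at $p^s_{ei}$, and by at least $-B^s-D^s$ at $q^s_{ei}$. So at least $|B^s|-D^s$ fillers of these two sites are unserved. Since $|B^+|+|B^-|\ge|\sum_k\xi_{ik}d^e_{ik}|$, summing over all cells gives

$$\sum_e\|d^e\|_\xi\le\Phi+D .$$

If $d^e_{ik}\ne d^e_{i+1,k}$, some chain of copy $k$ has a defect between its $p$-sites in these two cells. Hence $\sum_e\operatorname{ch}(d^e)\le D$.

The first votes of the chains of copy $k$ form an assignment, which violates at least $\gamma N$ equations. Such an equation $e$ has $d^e_{1k}\ne0$ unless one of its chains in copy $k$ has a defect. Hence $\sum_eu(d^e)\ge\gamma Nh-3D$.

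Summing Lemma 5 over the equations yields

$$\Phi+D+\sqrt h\,D\ge c_0\sqrt h\,(\gamma Nh-3D).$$

It follows that $5(Z-z)\ge\Phi+5\sqrt h\,D\ge c_0\gamma Nh^{3/2}$. Dividing by $Z=O(Nhb)$ completes the proof. ■

### 4.3 Instances on a tree

On a line, one defect can change the votes of a chain in many cells. Chains therefore needed strength $\sqrt h$, and this limited $h$ to order $b^{2/3}$. On a tree, all cells of an equation can be attached directly to one site.

**Lemma 8** *If $1\le h\le b/3$, there is a construction of tree instances with budgets at most $800h$ and gap $\Omega(\sqrt h/b)$.*

**Proof.** Place one *hub* site for each equation on a path, the *spine*. For each variable $v$, label the hubs of its equations with the values that make its literals true. Insert a new spine site between consecutive hubs of $v$ with equal labels, so that the labels alternate. These sites and hubs belong to all $h$ modes $(v,k)$. The spine has at most $3N$ sites, at unit spacing. Attach to the hub of $e$ the $2n$ leaf sites $q^+_{ei},q^-_{ei}$, by edges of length $4N$.

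Mode $(v,k)$ has two kinds of *links*:

- a link of strength $n$ joins each two consecutive spine sites of $v$;
- for each equation $e$ of $v$ and each $i$, a link of strength one joins the hub of $e$ to $q^s_{ei}$, where $s$ is the sign of $\xi_{ik}$.

The leaves are labelled opposite to their hub. The ends of the links are the *own* sites of the mode. Its budget is their number, at most $3n+5\le800h$. Votes and defects are defined as before, now along links.

For each link, create a demand whose weight is twice the strength. It lies halfway between the two ends, and its radius just reaches them. A spine demand is covered by the spine sites between its ends, inclusive. A leaf demand is covered by its two ends only.

Set the price $\pi_j=3n$ on the spine and $\pi_j=1$ on the leaves. At each own spine site $j$, add a demand covered only by $j$. Its weight is $\pi_j$ minus the total strength of the links of the mode at $j$, which is nonnegative.

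A site that is not own covers weight at most $2n$ if it is on the spine, and nothing if it is a leaf. By the identity used in Lemma 4, the mode covers with a set $S$ at most

$$\sum_{j\in S}\pi_j+(\text{strength of all its links})-(\text{strength of its defective links}).\tag6$$

Equality holds when $S$ consists of the own sites with a given label.

Give each spine site $b$ fillers of weight $3n$. Give each leaf $j=q^s_{ei}$ the target $T(j)=(r_e-1)h_i^s$ and $b-T(j)$ fillers of weight two. Let $x_j$ count the modes $(v,k)$ at site $j$. Then $\pi_jx_j$ plus the weight of the served fillers at $j$ is at most

$$3nb\quad\text{on the spine},\qquad 2b-T(j)-|x_j-T(j)|\quad\text{at a leaf}.\tag7$$

Let $Z$ be the total strength of all links, plus $3nb$ for each spine site, plus $2b-T(j)$ for each leaf. Then $Z=O(Nhb)$. A solution of the equations loads each spine site at most $3h\le b$ times and meets all targets. It attains $Z$ once the fillers take the remaining capacity.

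Now let the formula be far, and take a solution of value $z$. We may delete facilities of modes $(v,k)$ at leaves that are not their own. Let $D$ and $D'$ count the defective spine links and leaf links. By (6) and (7),

$$Z-z\ge nD+D'+\sum_{j\text{ leaf}}|x_j-T(j)| .$$

Let $d^e$ be the array with identical rows whose entry in column $k$ is the number of variables $v$ of $e$ whose mode $(v,k)$ occupies the hub of $e$, minus $r_e$. At the leaf $j=q^s_{ei}$, the quantity $T(j)-x_j$ differs from the sum of $d^e_{ik}$, over the $k$ for which $\xi_{ik}$ has sign $s$, by at most the number of defective links at $j$. As in Lemma 7, $\sum_eu(d^e)\ge\gamma Nh-3D$. Lemma 5 now gives

$$D'+\sum_{j\text{ leaf}}|x_j-T(j)|\ge\sum_e\|d^e\|_\xi\ge c_0\sqrt h\,(\gamma Nh-3D).$$

Since $n\ge3c_0\sqrt h$, we conclude that $Z-z\ge c_0\gamma Nh^{3/2}$. ■

### 4.4 Approximation thresholds

Define

$$\varepsilon_{\rm line}=\frac{\min\{\sqrt K,\,b^{1/3}\}}b,\qquad\varepsilon_{\rm tree}=\frac{\min\{\sqrt K,\,\sqrt b\}}b .$$

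The value $K=\infty$ stands for unrestricted budgets. The case $K=1$ is a bipartite $b$-matching problem and is polynomial.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Fix $b\ge1$ and $2\le K\le\infty$, and consider Formulation (1) with capacities at least $b$ and budgets at most $K$. Let $\varepsilon=\varepsilon_{\rm line}$ for line instances and $\varepsilon=\varepsilon_{\rm tree}$ for tree instances. Then a deterministic polynomial-time algorithm achieves the factor $1-2\varepsilon$, and achieving the factor $1-c\,\varepsilon$ is $\mathcal{NP}$-hard.*

**Proof.** The algorithmic claim follows from Theorem 1 on trees, and from the better of Theorems 1 and 2 on lines.

For hardness, take $h=\lfloor\min\{K/800,\,b^{2/3}/3\}\rfloor$ on a line and $h=\lfloor\min\{K/800,\,b/3\}\rfloor$ on a tree. If $h\ge1$, then $\sqrt h/b\ge\varepsilon/40$, and Lemma 7 or Lemma 8 applies. If $h=0$, then $\varepsilon<30/b$, and Lemma 6 applies. ■

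**Corollary 1** *For each class of instances in Theorem 3, the infimum of $z^*/z^D$ lies between $1-2\varepsilon$ and $1-c\,\varepsilon$, with no complexity assumption.*

**Proof.** The lower bound follows from Theorems 1 and 2, since $z^{LP}\ge z^D$. For the upper bound, apply the relevant construction to a far formula. It suffices to show that $z^D\ge Z$.

Let each mode of an original variable take its two label classes with shares $1/2$. In Lemma 6, each clause mode can then use two of its sites with shares $1/2$.

In Lemmas 7 and 8, make each added variable of equation $e$ true with share $r_e/(2r_e-2)\le1$. All equations then hold on average, so all targets are met. With the fillers taking the remaining capacity, the value is $Z$. ■

## 5 Conclusion

We have measured the cost of sharing sites in the *MM-CLP* on networks where a single mode can be solved exactly. With budgets read as upper limits, the optimal loss is of order $\sqrt K/b$ for small budgets. It stops growing at $K\approx b^{2/3}$ on a line and at $K\approx b$ on a tree, where it reaches the orders $b^{-2/3}$ and $b^{-1/2}$, respectively. Up to constant factors, these are also the worst-case gaps of the Lagrangian bound that treats the modes separately.

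The constants in our bounds are far apart, so the best factor for a given small capacity is not determined. The reductions use an unbounded number of modes and radii that vary with the demand center. We do not know whether the exponents change when each mode has a single radius.
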